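# On semiparametric $M$-estimation with black-box learners and a smooth profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delecroix, Hristache and Patilea estimate a single-index model by maximizing a cross-validated criterion jointly in the index and a kernel bandwidth. We replace the kernel smoother by a finite library of learners about which only an excess risk bound is known. The exact maximizer can then lose the root-$n$ rate. We maximize over a coarse grid instead, fit a polynomial to the criterion values around the best grid point, and take its nearest stationary point.

Assume that the population profile has a unique nondegenerate maximum $\theta_0$ with an expansion of order $s>2$, that the profiled loss is differentiable in quadratic mean, and that a Bernstein condition holds. Let the best of $\exp\{O(na_n^2)\}$ learners have excess risk at most $a_n^2+b_n^2|\theta-\theta_0|^2$, with $a_n,b_n\to0$. For a suitable mesh, the error of the estimator is
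$$O_P\big(n^{-1/2}+a_nb_n+a_n^{2-2/s}\big).$$
No estimator has a better worst-case rate under these assumptions. When the last two terms are $o(n^{-1/2})$, the estimator is asymptotically normal, and the same fits give its standard errors. In index regression with a bounded link and a smooth, strongly concave conditional criterion, $m\ge2$ derivatives in the index direction give $s=2m$ under moment conditions. A likelihood criterion then yields an efficient estimator.

**Key words:** semiparametric $M$-estimator, single-index model, cross-validation, profile criterion, black-box learner, minimax lower bound.

**MSC 2020:** 62G05, 62G08, 62G20, 62C20.

## 1 Introduction

Suppose that a response $Y$ is observed with covariates $X=(X^{(1)},Z)\in\mathbb R\times\mathbb R^d$ and, possibly, further covariates $W$ of any kind. Write $X\theta=X^{(1)}+Z^T\theta$. In index regression the conditional mean of $Y$, or another feature of its conditional law, has the form $r_0(X\theta_0,W)$ with an unknown link $r_0$. Without $W$ this is the single-index model.

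For that model, Härdle, Hall and Ichimura (1993), with least squares, and Delecroix, Hristache and Patilea (2004), with a general contrast $-\psi$, maximize a trimmed version of
$$\frac1n\sum_{i=1}^n\psi\big(Y_i,\widehat r^{\,i}_{\theta,h}(X_i\theta)\big)\tag{1.1}$$
jointly in $\theta$ and $h$. Here $\widehat r^{\,i}_{\theta,h}$ is a Nadaraya–Watson estimator with bandwidth $h$, computed without the $i$th observation. The smoother is tuned for prediction, and the index still comes out root-$n$ normal. The proofs differentiate the smoother in $\theta$ and rely on its explicit form. Delecroix, Hristache and Patilea mention other smoothers, several indices and dependent data as possible extensions.

Behind these extensions lies a general question. Let $h$ label arbitrary procedures, such as trees or neural networks, and suppose we know only that one of them predicts well. Is that enough to estimate $\theta_0$ efficiently, and how well must it predict?

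We treat a general criterion $\psi(\xi;\theta,r)$. The observation $\xi$ has law $P$, the parameter $\theta$ lies in $\Theta\subset\mathbb R^d$, and the nuisance parameter $r$ lies in an arbitrary set $\mathcal R$. Let $r_\theta$ maximize $P\psi(\cdot;\theta,r)$, and put
$$\psi_\theta=\psi(\cdot;\theta,r_\theta),\qquad S(\theta)=P\psi_\theta,\qquad \mathcal E(\theta,r)=S(\theta)-P\psi(\cdot;\theta,r).$$
We call $S$ the *profile* and $\mathcal E$ the *excess risk*. The target $\theta_0$ maximizes $S$.

We assume that this maximum is nondegenerate and that $S$ agrees with a polynomial up to $O(|\theta-\theta_0|^s)$, with $s>2$. We also assume that $\psi_\theta$ is differentiable in $L^2(P)$ and that a Bernstein condition holds. The library must not be too large and, for each $\theta$ near $\theta_0$, one of its learners must satisfy
$$E\,\mathcal E(\theta,\widehat r_{\theta,h})\le a_n^2+b_n^2|\theta-\theta_0|^2,\qquad a_n,b_n\to0.\tag{1.2}$$
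Under these assumptions we show that the minimax rate for $\theta_0$ is
$$n^{-1/2}+a_nb_n+a_n^{2-2/s}.\tag{1.3}$$
The usual linear expansion can be achieved uniformly if and only if the last two terms are $o(n^{-1/2})$.

The second term in (1.3) is the product rate of double machine learning. The third appears to be new. It shows that, for finite $s$, fitting the link with error $o(n^{-1/4})$ at *every* $\theta$ does not guarantee a root-$n$ estimator of the index.

The rate is attained by a small change to joint maximization that uses only values of the criterion. There is no score to derive and no second nuisance function to fit. The fits may be discontinuous in $\theta$, and no pilot estimator is required.

Section 2 gives examples and reviews earlier work. Section 3 defines the estimator and splits the criterion. Section 4 states the upper bound, the lower bound and sufficient conditions for index regression. Section 5 contains extensions, and Section 6 concludes. The assumptions and the technical proofs are in the appendices.

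## 2 Motivations

### 2.1 Possible criteria

**Example 1 (quasi-likelihood).** Take $\psi(\xi;\theta,r)=\psi(Y,r(X\theta,W))$ with $\psi(y,r)=yr-\Gamma(r)$ and $\Gamma''>0$. Then $\Gamma'(r_\theta)$ is the regression of $Y$ on $(X\theta,W)$. For bounded links, the excess risk is equivalent to the mean squared error. Least squares, logistic and Poisson criteria are of this form.

**Example 2 (robust and quantile regression).** Take $-\psi(y,r)$ to be Huber's loss or the check function of $y-r$. Our higher-order smoothness conditions bear only on the conditional expectation of $\psi$, so kinks are allowed. The conditional density of $Y$ is never estimated, even for standard errors.

**Example 3 (partially linear regression).** For $\psi=-(Y-Z^T\theta-r(W))^2$, the profile is quadratic and
$$r_\theta=r_{\theta_0}-(\theta-\theta_0)^TE(Z\mid W).$$
This explains the form of (1.2). The number $a_n$ measures the error on the true nuisance function. The number $b_n$ measures the error on the direction in which $r_\theta$ moves with $\theta$.

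### 2.2 What is required of the smoother

Under (1.2) alone, exact maximization can fail. In Example 3, let $Y$ be standard normal and $Z$ a random sign, with $Y,Z,W$ independent. Then $\theta_0=0$ and $r_\theta=0$. A learner returning the constant $a_n\cos(\theta/a_n+\pi/4)$ has excess risk at most $a_n^2$.

Let $n^{-1/2}\ll a_n\to0$, and let $\widehat S$ be the empirical criterion of this learner. Expanding the square gives, in probability and locally uniformly in $x$,
$$a_n^{-2}\Big\{\widehat S(a_nx)+\frac1n\sum_iY_i^2\Big\}\to-x^2-\cos^2(x+\pi/4).$$
The limit has slope one at zero. The error of the exact maximizer is therefore at least of order $a_n$.

Existing theories exclude such behaviour or correct for it. Table 1 lists some of them.

*Table 1. Requirements in addition to a rate of convergence for the fit.*

| Reference | Fits covered | Further requirements |
|---|---|---|
| Härdle et al. (1993); Delecroix et al. (2004) | Nadaraya–Watson | differentiable kernel, trimming, bandwidth range |
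| Severini and Wong (1992) | estimates of $\theta\mapsto r_\theta$ | convergence of their $\theta$-derivatives |
| Murphy and van der Vaart (2000) | maximum likelihood | least favourable submodels, Donsker and no-bias conditions |
| Yan, Chen and Yao (2025) | very wide networks | a specified penalized gradient flow, smooth convex loss |
| Chernozhukov et al. (2018) | black box | an orthogonal score and fits of all functions in it |
| van der Laan et al. (2025) | black box | linear nuisance space, derivatives of the loss and risk, fit of a Riesz representer |
| Theorem 4.1 | black box | smooth profile; the rate must hold near $\theta_0$ |

Several of our ingredients are classical.

- Discretizing the parameter and fitting a quadratic to the log-likelihood goes back to Le Cam (1960).
- Murphy and van der Vaart (1999) and Cheng (2013) take differences of a profile likelihood, in settings where its maximizer is already efficient.
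- Higher-order differences are used by Polyak and Tsybakov (1990) in stochastic optimization, and by Hong, Mahajan and Nekipelov (2015) in extremum estimation.
- Carone, Luedtke and van der Laan (2019) compute influence functions numerically by perturbing the distribution.
- Williamson et al. (2023) exploit the fact that an optimal criterion value is insensitive to the fit.
- Lemma B.2 is a variant of the oracle inequality of van der Vaart, Dudoit and van der Laan (2006).

Lower bounds given only the accuracy of a learner were introduced by Balakrishnan, Kennedy and Wasserman (2023) and developed by Jin and Syrgkanis (2024). They use mixtures like those of Robins et al. (2009). The term $a_nb_n$ belongs to this line of work. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) refine it for partially linear regression by separating approximation error from stochastic error. The profile of that model is quadratic, so the last term of (1.3) does not arise there.

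## 3 Methodology

Let $\xi_1,\dots,\xi_n$ be the sample and $\mathbb P_n$ its empirical measure. Split the sample into $V$ folds. For $h$ in a finite library $\mathcal H_n$, let $\widehat r^{\,i}_{\theta,h}\in\mathcal R$ be the output of learner $h$ at $\theta$, trained without the fold containing $i$. Define
$$\widehat S(\theta,h)=\frac1n\sum_{i=1}^n\psi(\xi_i;\theta,\widehat r^{\,i}_{\theta,h}),\qquad \widehat S(\theta)=\max_{h\in\mathcal H_n}\widehat S(\theta,h).\tag{3.1}$$

Fix a degree $k\ge2$ and a finite set $J\subset\mathbb Z^d$ on which no nonzero polynomial of degree at most $k$ vanishes identically. An example is $\{j\ge0:j_1+\dots+j_d\le k\}$. Given a mesh $t=t_n$, proceed as follows.

1. Let $(\widehat\theta,\widehat h)$ maximize $\widehat S(\theta,h)$ over $(\Theta\cap t\mathbb Z^d)\times\mathcal H_n$.
2. Fit a polynomial $\widetilde S$ of degree at most $k$, by least squares, to the values of $\widehat S$ on $\widehat\theta+tJ$.
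3. Let $\widetilde\theta$ be the stationary point of $\widetilde S$ closest to $\widehat\theta$.

If a node falls outside $\Theta$, or there is no stationary point, put $\widetilde\theta=\widehat\theta$. The fit has the form
$$\widetilde S(\theta)=\sum_{j\in J}w_j\big((\theta-\widehat\theta)/t\big)\,\widehat S(\widehat\theta+tj),\tag{3.2}$$
with fixed polynomials $w_j$, and it reproduces polynomials of degree at most $k$.

For standard errors, write $\widehat S(\theta)=n^{-1}\sum_i\widehat\psi_i(\theta)$, using the maximizing $h$ at each $\theta$. Apply (3.2) to $\widehat\psi_i$ to obtain $\widetilde\psi_i$, and set
$$\widehat H=-\nabla^2\widetilde S(\widetilde\theta),\qquad \widehat M=\frac1n\sum_{i=1}^n\nabla\widetilde\psi_i(\widetilde\theta)\nabla\widetilde\psi_i(\widetilde\theta)^T.$$

### 3.1 Splitting the criterion

Work under Assumptions A.1–A.5, and suppose that
$$t\to0,\qquad a_n/t\to0,\qquad b_n\to0.\tag{3.3}$$
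Put $\rho=a_n^2+b_n^2t^2$. Then $\rho=o(t^2)$ and, by A.5, $n^{-1/2}=o(t)$.

Let $T$ be the polynomial in A.2 and $\dot\psi$ the derivative in A.3. For nonrandom $u=O(t)$, put
$$\Delta_u=\psi_{\theta_0+u}-\psi_{\theta_0}-u^T\dot\psi,\qquad D_i(u)=\psi_{\theta_0+u}(\xi_i)-\widehat\psi_i(\theta_0+u).$$
We have the identity
$$\widehat S(\theta_0+u)=\mathbb P_n\psi_{\theta_0}+T(u)+u^T(\mathbb P_n-P)\dot\psi+R(u),\tag{3.4}$$
where
$$R(u)=-\frac1n\sum_iD_i(u)+\{S(\theta_0+u)-S(\theta_0)-T(u)\}+(\mathbb P_n-P)\Delta_u.$$
Apply Lemma B.2 to the first term, A.2 to the second, and A.3 with Chebyshev's inequality to the third. This gives
$$R(u)=O_P(\rho+t^s)+o_P(t/\sqrt n).\tag{3.5}$$

### 3.2 Effect of the polynomial fit

Bound (3.5) controls the size of $R$ but says nothing about its slope. The polynomial fit converts the first kind of bound into the second.

By Proposition E.1, there is a constant $K$ such that $|\widehat\theta-\theta_0|\le Kt$ with probability tending to one. On this event, the nodes belong to a nonrandom set of boundedly many grid points, all within $O(t)$ of $\theta_0$. The maximum $R^*$ of $|R|$ over the corresponding values of $u$ therefore obeys (3.5). Since (3.2) reproduces polynomials,
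$$\widetilde S(\theta_0+u)=\mathbb P_n\psi_{\theta_0}+T(u)+u^T(\mathbb P_n-P)\dot\psi+\widetilde R(u),\tag{3.6}$$
where $\widetilde R$ is the fit to the values of $R$. For $|u|\le4Kt$,
$$|\nabla\widetilde R(u)|\le CR^*/t,\qquad|\nabla^2\widetilde R(u)|\le CR^*/t^2.\tag{3.7}$$

## 4 The main results

Write $H_0=-\nabla^2T(0)$ and $M_0=P\dot\psi\dot\psi^T$.

**Theorem 4.1** *Let Assumptions A.1–A.5 and (3.3) hold.*

*(i) We have*
$$\widetilde\theta-\theta_0=H_0^{-1}\mathbb P_n\dot\psi+O_P\big(a_n^2/t+b_n^2t+t^{s-1}\big)+o_P(n^{-1/2}).\tag{4.1}$$
*If $a_n,b_n\to0$, the mesh $t=\min(a_n^{2/s},a_n/b_n)$ satisfies (3.3) and makes the middle term $O_P(a_nb_n+a_n^{2-2/s})$.*

*(ii) Suppose that $P$, $\psi$ and $\mathcal R$ are fixed, and that $a_n^2/t+b_n^2t+t^{s-1}=o(n^{-1/2})$. Then*
$$\sqrt n(\widetilde\theta-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,H_0^{-1}M_0H_0^{-1}),$$
*and $\widehat H\to H_0$, $\widehat M\to M_0$ in probability. If $M_0=H_0$, then $2n\{\widetilde S(\widetilde\theta)-\widetilde S(\theta_0)\}\xrightarrow{\mathcal D}\chi^2_d$.*

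**Proof.** (i) A.2 and A.3 give $\nabla T(0)=P\dot\psi=0$ and $H_0\ge2cI$. Moreover, $R^*=o_P(t^2)$. By (3.6) and (3.7), $\nabla^2\widetilde S=-H_0+o_P(1)$ uniformly on the ball $|\theta-\theta_0|\le4Kt$, and
$$\nabla\widetilde S(\theta_0)=\mathbb P_n\dot\psi+O(R^*/t)=o_P(t).$$

With probability tending to one, $\widetilde S$ is thus strongly concave on the ball and has exactly one stationary point there, at distance $o_P(t)$ from $\theta_0$. This point is within $2Kt$ of $\widehat\theta$, while points outside the ball are at least $3Kt$ away. Hence it is $\widetilde\theta$. Integrating the Hessian from $\theta_0$ to $\widetilde\theta$ gives
$$\{H_0+o_P(1)\}(\widetilde\theta-\theta_0)=\mathbb P_n\dot\psi+O(R^*/t),$$
and (4.1) follows from (3.5). For the stated mesh, $a_n^2/t=\max(a_n^{2-2/s},a_nb_n)$, which dominates $b_n^2t$ and $t^{s-1}$.

(ii) The two limit laws and the convergence of $\widehat H$ follow from (4.1) and the Hessian bound. For $\widehat M$, note that
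$$\widehat\psi_i(\theta_0+u)=\psi_{\theta_0}(\xi_i)+u^T\dot\psi(\xi_i)+\Delta_u(\xi_i)-D_i(u).$$
The fit reproduces the first two terms. Summing over the boundedly many possible nodes, and using A.3 and Lemma B.2, we get
$$\frac1n\sum_i|\nabla\widetilde\psi_i(\widetilde\theta)-\dot\psi(\xi_i)|^2=o_P(1)+O_P\{(\rho+n\rho^2)/t^2\}=o_P(1).$$
The law of large numbers completes the proof. ∎

Part (i) allows $P$ to change with $n$, so it is uniform over the assumptions. When $b_n=0$, the mesh $t=n^{-1/(2s-2)}/\log n$ requires no knowledge of the learners. It gives part (ii) whenever $a_n^2=o(n^{-s/(2s-2)}/\log n)$.

The next theorem shows that the rate cannot be improved. It applies to all estimators, including those that use the raw data and the complete output of the learner.

**Theorem 4.2** *Fix $s>2$ and $k\ge\lceil s\rceil-1$. Let $n^{-1/2}\le a_n\to0$ and $0\le b_n\to0$. For all large $n$, there are a nonrandom learner and a finite family $\mathcal P_n$ of laws of $(Y,X,W)$, with $d=1$ and with the dimension of $W$ depending on $n$, such that the following hold.*

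*(i) Every law in $\mathcal P_n$ satisfies $E(Y\mid X,W)=r_0(X\theta_0,W)$. With this learner and the least squares criterion, it satisfies A.1–A.5, with constants depending only on $s$.*

*(ii) For some $c'>0$ depending only on $s$, every estimator $\check\theta$ satisfies*
$$\max_{P\in\mathcal P_n}P^n\Big\{|\check\theta-\theta_0|\ge c'\big(n^{-1/2}+a_nb_n+a_n^{2-2/s}\big)\Big\}\ge\frac14.$$

*(iii) If some estimator satisfies $\check\theta-\theta_0=H_0^{-1}\mathbb P_n\dot\psi+o_P(n^{-1/2})$ uniformly over $\mathcal P_n$, then $a_nb_n+a_n^{2-2/s}=o(n^{-1/2})$.*

The proof is in Appendix C.

It remains to see when the profile is smooth. In index regression it has twice as many derivatives as the model has in the index direction. No smoothness in $Z$ or $W$ is involved, and both may be discrete. Put $U=X\theta_0$ and
$$\kappa=-\partial_r^2E[\psi(Y,r)\mid X,W]\Big|_{r=r_0(U,W)},\qquad\dot r=\partial_ur_0(U,W)\Big\{Z-\frac{E(\kappa Z\mid U,W)}{E(\kappa\mid U,W)}\Big\}.$$

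**Theorem 4.3** *Let Assumption A.6 hold with $m\ge2$. Then A.1–A.4 hold with $s=2m$ and any $k\ge2m-1$, and*
$$\dot\psi=\partial_2\psi(Y,r_0(U,W))\,\dot r,\qquad H_0=E(\kappa\,\dot r\dot r^T).$$
*Suppose also that A.5 holds with $b_n=0$ and $a_n^2=o(n^{-m/(2m-1)})$. Then Theorem 4.1(ii) applies to every mesh with*
$$\sqrt n\,a_n^2\ll t\ll n^{-1/(4m-2)}.$$
*If, in addition, $\psi(\cdot,r)$ is the log-density of a regular one-parameter family and $Y$ has conditional log-density $\psi(\cdot,r_0(U,W))$, then $\widetilde\theta$ is semiparametrically efficient.*

The proof is in Appendix D. With two derivatives, a cubic fit suffices and the learner needs excess risk $o(n^{-2/3})$. The usual univariate rate $n^{-4/5}$ meets this condition with room to spare.

## 5 Extensions

Throughout this section, (3.3) is assumed.

Cross-validation can be replaced by integration against a prior $\Pi$ on $\mathcal R$. Only a prior mass condition is needed. Semiparametric Bernstein–von Mises theorems also require a change-of-measure condition on the prior (Castillo and Rousseau (2015)).

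**Proposition 5.1** *Assume A.1–A.4, $na_n^2\ge1$, and $\Pi\{r:\mathcal E(\theta,r)\le a_n^2\}\ge e^{-na_n^2}$ for $|\theta-\theta_0|\le c$. With $\lambda$ from A.4, apply Steps 1–3 to the tempered marginal likelihood*
$$\widehat S(\theta)=\frac1{n\lambda}\log\int\exp\{n\lambda\mathbb P_n\psi(\cdot;\theta,r)\}\,\Pi(dr).$$
*Then (4.1) holds with $b_n=0$.*

**Proof.** Rescale so that $\lambda=1$. Fubini's theorem and Lemma B.1 give
$$E\exp\{n(\widehat S(\theta)-\mathbb P_n\psi_\theta)\}\le1.$$
They also give (E.1) with $V=1$.

For a lower bound, let $\Pi^*$ be $\Pi$ conditioned on $\{\mathcal E(\theta,\cdot)\le a_n^2\}$. By Jensen's inequality,
$$\widehat S(\theta)-\mathbb P_n\psi_\theta\ge-a_n^2-\int\mathbb P_n\{\psi_\theta-\psi(\cdot;\theta,r)\}\,\Pi^*(dr).$$
By Lemma B.1, the integral has $L^1$ norm at most $a_n^2+a_n/\sqrt n$. Hence $\widehat S(\theta)-\mathbb P_n\psi_\theta=O_P(a_n^2)$. So (3.5) and Proposition E.1 hold, and the proof of (4.1) applies. ∎

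Since no $U$-process is involved, dependence can be handled by coupling.

**Proposition 5.2** *Let $(\xi_i)$ be strictly stationary with marginal law $P$ and $\beta$-mixing coefficients $\beta(j)\le Le^{-j/L}$. Use consecutive blocks as folds, and withhold from training the $g=\lceil3L\log n\rceil$ observations on each side of the fold. Assume A.1–A.5 apart from independence, with A.3 holding in $L^p$ for some $p>2$ and with $Vg$ in place of $V$ in A.5. Then (4.1) holds.*

**Proof.** Divide each fold into at most $g$ arithmetic progressions of step $g$. Consider one progression, with $n'$ points, together with its training data. Their joint law is within $(n'+2)\beta(g)$, in total variation, of the law under which the points are i.i.d. and independent of the training data.

By maximal coupling given the training data, we may replace each progression by such an i.i.d. copy. All copies equal the originals with probability $1-O(n\beta(g))\to1$. The exponential and moment bounds in Lemma B.2 and Proposition E.1 use only that each fold is i.i.d. given its training data. They therefore apply with $Vg$ folds.

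Finally, the inequality $|\mathrm{Cov}(f(\xi_0),f(\xi_j))|\le C\beta(j)^{1-2/p}\|f\|_p^2$ of Davydov (1968) gives the required orders for $\mathbb P_n\dot\psi$ and $(\mathbb P_n-P)\Delta_u$. ∎

The method also estimates averages that depend on the nuisance function, without any maximization over $\theta$.

**Proposition 5.3** *Let $\psi(\xi;\theta,r)=\psi^{(0)}(\xi;r)+\theta\psi^{(1)}(\xi;r)$, with $\theta$ real. Assume A.1, A.2(b), A.3, A.4(a) and A.5 at $\theta_0=0$, and fit $\widetilde S$ on the nodes $tJ$. Then*
$$\widetilde S'(0)-P\psi^{(1)}(\cdot;r_0)=(\mathbb P_n-P)\dot\psi+O_P(a_n^2/t+b_n^2t+t^{s-1})+o_P(n^{-1/2}).$$

**Proof.** We have $S(\theta)\ge S(0)+\theta P\psi^{(1)}(\cdot;r_0)$ for $\theta$ of either sign. Hence $T'(0)=P\psi^{(1)}(\cdot;r_0)$. Now differentiate (3.6) at zero. ∎

## 6 Conclusions

When the profile is smooth and the learners are accurate enough, the values of a cross-validated criterion on a coarse grid suffice for root-$n$ inference. Under A.1–A.5, formula (1.3) gives the exact order of accuracy needed.

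Three limits should be noted. The mesh is deterministic: it depends on $s$ and, for the optimal rate, on $a_n$ and $b_n$. The lower bound concerns the information in A.1–A.5, so further information, such as a separate accurate fit of $E(Z\mid X\theta,W)$, may permit a better rate. Finally, the results are asymptotic with $d$ fixed, and we have not studied finite-sample performance.

## A Appendix: definitions and assumptions

The constants $c,L,\lambda>0$, $s>2$, $k$, $d$ and the function $\omega$ do not depend on $n$. In A.1–A.5 everything else may. We write $C$ for a generic constant and take measurability for granted.

**Assumption A.1** The observations are i.i.d. The set $\Theta$ is bounded and contains the ball of radius $c$ about $\theta_0$. The functions $\psi(\cdot;\theta,r)$ are integrable, and the maximizers $r_\theta$ exist.

**Assumption A.2**

(a) $S(\theta_0)-S(\theta)\ge c|\theta-\theta_0|^2$ on $\Theta$.

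(b) There is a polynomial $T$ of degree at most $k$, with coefficients bounded by $L$, such that $|S(\theta_0+u)-S(\theta_0)-T(u)|\le L|u|^s$ for $|u|\le c$.

**Assumption A.3** There is $\dot\psi$ with $\|\dot\psi\|_2\le L$ such that, for $|u|\le c$,
$$\|\psi_{\theta_0+u}-\psi_{\theta_0}-u^T\dot\psi\|_2\le|u|\,\omega(|u|),\qquad\omega(0+)=0.$$

**Condition B** Let $\phi(x)=e^{|x|}-1-|x|$. A function $D$ satisfies this Bernstein condition if $P\phi(\lambda D)\le\lambda PD/2$.

**Assumption A.4** For every $r\in\mathcal R$, Condition B is satisfied by

(a) $\psi_\theta-\psi(\cdot;\theta,r)$, for $|\theta-\theta_0|\le c$;

(b) $\psi_{\theta_0}-\psi(\cdot;\theta,r)$, for $\theta\in\Theta$.

**Assumption A.5** $V\log(e|\mathcal H_n|)\le Lna_n^2$ and, for $|\theta-\theta_0|\le c$,
$$\min_{h\in\mathcal H_n}\max_iE\,\mathcal E(\theta,\widehat r^{\,i}_{\theta,h})\le a_n^2+b_n^2|\theta-\theta_0|^2.$$

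The last assumption is used only in Theorem 4.3. There $\psi(\xi;\theta,r)=\psi(Y,r(X\theta,W))$, and $\mathcal R$ consists of all measurable functions with values in a compact interval $\mathcal I$. Put $\mathbb B=C^{2m+1}(\mathcal I)$ and
$$\ell(r)=E[\psi(Y,r)\mid U=u,Z=z,W=w].$$

**Assumption A.6** The observations are i.i.d. with a fixed law, and $\theta_0$ is interior to the compact set $\Theta$.

(a) $\psi(Y,r)$ is integrable, $|\psi(y,r)-\psi(y,r')|\le\Psi(y)|r-r'|$, and $E(e^{\Psi(Y)/L}\mid X,W)\le L$. Almost surely, $\psi(Y,\cdot)$ is differentiable at $r_0(U,W)$.

(b) $\|\ell\|_{\mathbb B}\le L$ and $\ell''\le-c$. The maximizer of $\ell$ is $r_0(u,w)$, which lies in a fixed compact interval $\mathcal I_0$ interior to $\mathcal I$.

(c) Given $(Z,W)$, the index $U$ has a positive density $f$. The map $u\mapsto F=f\ell\in\mathbb B$ is $m$ times continuously differentiable, and
$$\|\partial_u^jF\|_{\mathbb B}\le L\min(1,f\Lambda^j),\qquad0\le j\le m,$$
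where $\Lambda=\Lambda(u,z,w)\ge1+|z|$ and $E\Lambda^{4m}<\infty$.

(d) $E(\kappa\dot r\dot r^T)$ is positive definite. For no $\theta\ne\theta_0$ in $\Theta$ is $r_0(U,W)$ almost surely a function of $(X\theta,W)$.

For instance, (c) holds in Example 1 with smooth $\Gamma$ if three conditions are met: $U$ is conditionally Gaussian with constant variance, $Z$ has $4m$ moments, and the link has $m$ bounded continuous derivatives in $u$.

## B Appendix: technical lemmas

Multiplying $\psi$ by a positive constant does not change the estimator. In Lemmas B.1 and B.2 and in Appendix E we therefore take $\lambda=1$. We use the inequalities
$$\phi(x)\ge x^2/2,\qquad e^x\le1+x+\phi(x),\qquad\phi(\gamma x)\le\gamma^2\phi(x)\quad(|\gamma|\le1).$$
Let $q(x)=\min(x^2,|x|)$.

**Lemma B.1** *If $D$ satisfies Condition B, then*
$$PD^2\le PD,\qquad Pe^{-D}\le e^{-PD/2},\qquad P\exp\{q(D)/8-D/4\}\le1.$$

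**Proof.** The first two bounds follow directly from the inequalities above. For the third, $|q(D)/8-D/4|\le3|D|/8$ and $q(D)\le2\phi(D)$. Hence
$$P\exp\{q(D)/8-D/4\}\le1-\tfrac14PD+\big(\tfrac14+\tfrac9{64}\big)P\phi(D)\le1.\qquad∎$$

**Lemma B.2** *Assume A.1, A.4(a) and A.5. For nonrandom $u=O(t)$ with $t\to0$,*
$$\frac1n\sum_iD_i(u)=O_P(\rho),\qquad\frac1n\sum_iD_i(u)^2=O_P(\rho+n\rho^2).$$

**Proof.** Put $\theta=\theta_0+u$ and $D_{i,h}=\psi_\theta(\xi_i)-\psi(\xi_i;\theta,\widehat r^{\,i}_{\theta,h})$. Apply Lemma B.1 within each fold, conditionally on its training data. Hölder's inequality across the folds then gives
$$E\exp\Big\{\frac1{4V}\sum_i\big(\tfrac12q(D_{i,h})-D_{i,h}\big)\Big\}\le1.$$
So, with probability at least $1-e^{-x}$, simultaneously for all $h$,
$$0\le\tfrac12\sum_iq(D_{i,h})\le\sum_iD_{i,h}+4V(x+\log|\mathcal H_n|).\tag{B.1}$$
For fixed $x$, the last term is $O(n\rho)$.

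Let $h^*$ attain the minimum in A.5. Conditioning in each fold and using $PD^2\le PD$, we obtain
$$E\Big|\sum_iD_{i,h^*}\Big|\le C\big(n\rho+\sqrt{Vn\rho}\big)=O(n\rho).$$
The selected learner satisfies $\sum_iD_i(u)\le\sum_iD_{i,h^*}$. Together with (B.1), this shows that $\sum_iD_i(u)$ and $Q=\sum_iq(D_i(u))$ are both $O_P(n\rho)$. Finally, $\sum_iD_i(u)^2\le Q+Q^2$. ∎

**Lemma B.3** *Let $|D|\le\Psi|G|$, where $G$ is a function of $(X,W)$ with $|G|\le L$. Suppose that $E(e^{\Psi/L}\mid X,W)\le L$ and $PD\ge cEG^2$. Then $D$ satisfies Condition B with $\lambda=\min\{L^{-2},c/(2L^3)\}$.*

**Proof.** We have $\phi(\lambda D)\le(\lambda LG)^2\phi(\Psi/L)$. Hence $P\phi(\lambda D)\le\lambda^2L^3EG^2\le\lambda PD/2$. ∎

## C Appendix: the lower bound

We hide an oscillation of frequency $\nu$ in both the link and the design. Its effect on the regression is damped once $|\theta|$ exceeds $1/\nu$. The design can therefore be perturbed $\nu$ times more than the link without harming the learner.

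**The laws.** Let $p_1$ be the logistic density, and let $p_2(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. In this appendix write $X=(U,Z)$. Let $W$ have $N$ independent coordinates, uniform on $[0,2\pi]$, and let $\varepsilon$ be an independent standard normal variable. Fix $\alpha,\beta\in[0,1/2]$ and $\nu\ge1$.

For $j\le N$, define $P_j$ as follows. Given $W$, the vector $X$ has density
$$p_1(u)p_2(z)\{1+\beta z\cos(\nu u+W_j)\},$$
and
$$Y=U+\alpha\cos(\nu U+W_j)+\varepsilon.$$
The index model holds with $\theta_0=0$.

The law of $(X,Y)$ under $P_j$ does not depend on $j$. Let $\bar P$ have this marginal, with $W$ independent of $(X,Y)$. Averaging over $W_j$ shows that $X$ has density $p_1p_2$ and that, under $\bar P$,
$$E(Y\mid X,W)=U+\delta Z,\qquad\delta=\alpha\beta/2.$$
So the index model holds under $\bar P$ with $\theta_0=\delta$.

For a small constant $\gamma\in(0,1)$, we use two sets of parameters:

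- **Case I:** $\alpha=\gamma a_n$, $\nu=\alpha^{-2/s}$, $\beta=\alpha\nu$. Then $\delta\asymp a_n^{2-2/s}$.
- **Case II:** $\alpha=\gamma a_n$, $\nu=1$, $\beta=\gamma b_n$. Then $\delta\asymp a_nb_n$.

We add the two laws $Q_\delta$, $\delta\in\{0,\gamma n^{-1/2}\}$. Under $Q_\delta$, the vector $X$ has density $p_1p_2$ and is independent of $W$, and $Y=U+\delta Z+\varepsilon$. All these laws together form $\mathcal P_n$.

Take $\psi(y,r)=-(y-r)^2$, $V=2$ and $\mathcal R=\{r:|r(v,w)-v|\le2\}$. Let $\Theta=[-c_1,c_1]$, with $c_1\le1$ chosen below.

**The learner.** Define
$$f_\theta(v)=\int p_1(v-\theta z)p_2(z)\,dz,\qquad\varpi(z)=\frac{p_1(v-\theta z)p_2(z)}{f_\theta(v)},\qquad\mu=\int z\varpi(z)\,dz.$$
We have $|p_1^{(l)}|\le C_lp_1$ and $p_1(v-x)\le e^{|x|}p_1(v)$. Therefore $\varpi$, $\partial_z\varpi$ and $\mu$ have bounded derivatives of every order in $(\theta,v)$, and the derivatives of $f_\theta$ are $O(p_1(v))$.

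The learner returns $r_\theta^\circ(v)=v-\theta\mu$. Put $g=r_\theta-r_\theta^\circ$, where $r_\theta=E(Y\mid X\theta,W)$ belongs to $\mathcal R$. The excess risk is $e(\theta)=Eg^2$.

Under $P_j$, let $\chi=\nu(v-\theta z)+w_j$ and
$$A=1+\beta\int z\cos\chi\,\varpi\,dz\in[1/2,3/2].$$
Given $X\theta=v$ and $W=w$, the density of $Z$ is $\varpi(1+\beta z\cos\chi)/A$. Hence
$$Ag=\alpha\int\cos\chi\,(1+\beta z\cos\chi)\varpi\,dz-\beta\theta\int z(z-\mu)\cos\chi\,\varpi\,dz.\tag{C.1}$$

In Case II this gives $|g|\le C(\alpha+\beta|\theta|)$. In Case I we have $-\beta\theta\cos\chi=\alpha\,\partial_z\sin\chi$. Since $p_2(\pm1)=0$, integration by parts turns the last term of (C.1) into
$$-\alpha\int\sin\chi\;\partial_z\{z(z-\mu)\varpi\}\,dz.\tag{C.2}$$
Thus $|g|\le C\alpha$. Under $\bar P$ and $Q_\delta$ we have $g=\delta\mu$, and we put $A=1$. For small $\gamma$, A.5 follows for every law in $\mathcal P_n$.

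**The other assumptions.** Each differentiation of (C.1) or (C.2) in $(\theta,v)$ costs at most a factor $C\nu$. So derivatives of order $l$ satisfy
$$|\partial^lg|\le C_l\bar\alpha\nu^l,\qquad|\partial^lA|\le C_l\nu^l.\tag{C.3}$$
Here $\bar\alpha=\alpha$ in Case I and $\bar\alpha=\alpha+\beta$ in Case II. For $\bar P$ and $Q_\delta$, read $\bar\alpha=\delta$ and $\nu=1$. In every case $\bar\alpha\nu\to0$ and, for large $n$, $\bar\alpha^2\nu^s\le1$.

Since $e(\theta)=E\int g^2Af_\theta\,dv$, it follows that $|e^{(l)}|\le C_l\bar\alpha^2\nu^l$. Put $k_0=\lceil s\rceil-1$. The derivatives of $e$ up to order $k_0$ are bounded, and
$$|e^{(k_0)}(\theta)-e^{(k_0)}(\theta')|\le C\nu^{k_0-s}\min(1,\nu|\theta-\theta'|)\le C|\theta-\theta'|^{s-k_0}.$$

The risk of $r^\circ_\theta$ depends only on the law of $(X,Y)$, for which $E(Y\mid X)=U+\delta Z$. Let $\sigma^2(\theta)=E(Z-\mu)^2$. This is a fixed smooth function with $\sigma^2(0)>0$. Expanding the square gives
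$$S(\theta)=\text{const}-(\theta^2-2\delta\theta)\sigma^2(\theta)+e(\theta).$$
This proves A.2(b). Also $\delta\to0$ and $e''\to0$ uniformly. For small $c_1$ and large $n$, we thus have $S''\le-\sigma^2(0)$ on $\Theta$. The index model makes $\theta_0$ a maximizer of $S$, so A.2(a) follows.

The fitted value is $\bar r_\theta=r_\theta(X\theta,W)=U+\theta(Z-\mu)+g$. By (C.3), its total derivative in $\theta$ is bounded and is Hölder with exponent $\min(1,s/2-1)$, uniformly. Moreover, $|Y-r(X\theta,W)|\le|\varepsilon|+C$ for all $r\in\mathcal R$. These two facts give A.3.

For A.4, apply Lemma B.3 with $\Psi=2|\varepsilon|+C$ and with $G$ the difference of the two fitted values. In both parts of A.4, $PD=EG^2$. This proves (i).

**Testing.** The likelihood ratio $dP_j/d\bar P$ equals $\mathcal L(X,Y,W_j)$, for a function $\mathcal L$ that does not depend on $j$ or $N$ and has average one in its last argument. Under $\bar P^n$, given all the $(X_i,Y_i)$, the $N$ ratios $dP_j^n/d\bar P^n$ are i.i.d. with mean one.

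By the law of large numbers and dominated convergence, their average tends to one in $L^1$ as $N\to\infty$. Choose $N$ so that, in both cases,
$$\Big\|\frac1N\sum_jP_j^n-\bar P^n\Big\|_{TV}\le\frac1n.\tag{C.4}$$
Any estimator then errs by at least $\delta/2$, with probability at least $(1-1/n)/2$, under $\bar P$ or under some $P_j$.

By Pinsker's inequality, the two laws $Q_\delta^n$ are within $1/2$ in total variation. Under one of them, the error is at least $\gamma n^{-1/2}/2$ with probability at least $1/4$. Taking the largest of the three separations proves (ii).

For (iii), the functions $H_0^{-1}\dot\psi$ have bounded third moments. Their variances are bounded away from zero, because $\mathrm{Var}(Y\mid X,W)\ge1$ implies $M_0\ge2H_0$. The assumed expansion therefore gives a uniform normal approximation.

In particular, $P_j^n(\check\theta\le0)\to1/2$ uniformly in $j$. By (C.4), $\bar P^n(\check\theta\le0)\to1/2$. But under $\bar P$, the variable $\sqrt n(\check\theta-\delta)$ is asymptotically centred normal with bounded variance. This forces $\sqrt n\delta\to0$ in both cases. ∎

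## D Appendix: the profile in index regression

We prove Theorem 4.3. Let $\mathcal K$ be the closed convex set of $g\in\mathbb B$ such that
$$\|g\|\le L,\qquad g''\le-c,\qquad g'(\min\mathcal I_0)\ge0\ge g'(\max\mathcal I_0).$$
Write $\varrho(g)$ for the maximizer of $g$ and $\Phi(g)$ for its maximum.

The map $(g,r)\mapsto g'(r)$ is of class $C^{2m}$. By the implicit function theorem, so are $\varrho$ and $\Phi$ near each positive multiple of an element of $\mathcal K$. Their derivatives are bounded on $\mathcal K$, since the only denominators are powers of $g''(\varrho(g))$. By homogeneity,
$$\|\varrho^{(l)}(xg)\|\le Cx^{-l},\qquad\|\Phi^{(l)}(xg)\|\le Cx^{1-l}\qquad(g\in\mathcal K,\ x>0,\ l\le2m).\tag{D.1}$$

Let $f_\theta$ be the density of $X\theta$ given $W$, and put
$$F_\theta(v,w)=E\big[F(v-Z^T(\theta-\theta_0),Z,W)\mid W=w\big].$$
Then $F_\theta/f_\theta=E(\ell\mid X\theta=v,W=w)$ lies in $\mathcal K$. Hence
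$$r_\theta=\varrho(F_\theta),\qquad r_{\theta_0}=r_0,\qquad S(\theta)=E\int\Phi(F_\theta(v,W))\,dv.$$
The profile is continuous, because $\Phi$ is Lipschitz and translation is continuous in $L^1$.

**Assumption A.4.** Let $G$ be the difference of the two fitted values in $D$. Strong concavity gives $PD\ge cEG^2/2$, by conditioning on $(X\theta,W)$ for part (a) and on $(X,W)$ for part (b). Now apply Lemma B.3.

**Assumption A.3.** By A.6(c), the fitted value $\bar r_\theta=r_\theta(X\theta,W)$ is continuously differentiable in $\theta$. By (D.1),
$$|\nabla\bar r_\theta|\le C\{\Lambda E(\Lambda\mid X\theta,W)+E(\Lambda^2\mid X\theta,W)\}.$$
The right side is bounded in $L^4$, uniformly in $\theta$.

To compute the gradient at $\theta_0$, use $\varrho^{(1)}(g)[h]=-h'(\varrho(g))/g''(\varrho(g))$. Differentiating the identity $\partial_rF|_{r=r_0(u,w)}=0$ in $u$ gives $\partial_u\partial_rF=f\kappa\,\partial_ur_0$ at $r=r_0$. Substitution yields $\nabla\bar r_{\theta_0}=\dot r$.

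With the stated $\dot\psi$, we thus have $\Delta_u/|u|\to0$ almost surely. These quotients are bounded in $L^4$ by A.6(a), so they tend to zero in $L^2$.

**Assumption A.2(a).** Expanding $\ell$ at its maximizer gives
$$S(\theta_0+u)-S(\theta_0)=-\tfrac12u^TE(\kappa\dot r\dot r^T)u+o(|u|^2).$$
For $\theta\ne\theta_0$, A.6(d) gives $S(\theta_0)-S(\theta)\ge cE(\bar r_\theta-\bar r_{\theta_0})^2/2>0$. Continuity and compactness complete the argument.

**Assumption A.2(b).** The gain from $m$ to $2m$ derivatives is of the same nature as Wigner's $2n+1$ rule in perturbation theory. We obtain it by integration by parts.

Convolve $F$ and $f$ in $u$ with the logistic density of scale $\epsilon$, and mark the resulting objects by $\epsilon$. This amounts to adding independent noise to the index. We still have $F^\epsilon_\theta/f^\epsilon_\theta\in\mathcal K$. Write $E_*$ for conditional expectation given the noisy index and $W$. For a multi-index $\alpha$, let
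$$A_{\alpha,j}(v,w)=E\big[Z^\alpha\partial_u^jF^\epsilon(v-Z^T(\theta-\theta_0),Z,W)\mid W=w\big].$$
Then $\partial_vA_{\alpha,j}=A_{\alpha,j+1}$ and $\partial_\theta^\alpha F_\theta^\epsilon=\pm A_{\alpha,|\alpha|}$. Moreover,
$$\|A_{\alpha,j}\|\le C_{j,\epsilon}f^\epsilon_\theta E_*\Lambda^{|\alpha|}\quad\text{for all }j,\qquad\|A_{\alpha,j}\|\le Lf_\theta^\epsilon E_*\Lambda^{|\alpha|+j}\quad\text{for }j\le m.\tag{D.2}$$

A $\theta$-derivative of $\Phi(F_\theta^\epsilon)$ of order $p\le2m$ is a finite sum of terms
$$\pm\Phi^{(l)}(F_\theta^\epsilon)[A_{\alpha_1,j_1},\dots,A_{\alpha_l,j_l}],\qquad j_i\ge1,\quad\sum_i|\alpha_i|=\sum_ij_i=p.\tag{D.3}$$
By (D.1) and the first bound in (D.2), such terms have $L^1$ norms in $(v,W)$ that are bounded uniformly in $\theta$. The same holds if one $j_i$ is lowered. We may therefore differentiate $S^\epsilon$ under the integral, in the sense of distributions, and integrate by parts in $v$ without boundary terms.

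At most one $j_i$ in (D.3) exceeds $m$, say $j_1$. In that case integrate by parts $j_1-m$ times. Each derivative either raises another $j_i$ or falls on $\Phi^{(l)}$ and creates a new argument $A_{0,1}$. The form (D.3) is preserved. At the end $j_1=m$, and the other indices sum to $p-m\le m$.

Now the second bound in (D.2) applies to every argument. By (D.1) and Hölder's inequality, each term is at most $Cf_\theta^\epsilon E_*\Lambda^{2p}$. Its integral is at most $CE\Lambda^{4m}$, whatever $\epsilon$ and $\theta$.

Thus the derivatives of $S^\epsilon$ up to order $2m$ are bounded uniformly in $\epsilon$. Also
$$\sup_\theta|S^\epsilon(\theta)-S(\theta)|\le E\int\|F^\epsilon-F\|\,du\to0.$$
Hence $S$ has Lipschitz derivatives of order $2m-1$, and Taylor's formula gives A.2(b) with $s=2m$.

**Conclusion.** The stated meshes satisfy (3.3) and the condition of Theorem 4.1(ii).

In the likelihood case, $\kappa=E\{(\partial_2\psi)^2\mid X,W\}$ is a function of $(U,W)$. The score for $\theta$ is $\partial_2\psi\,\partial_ur_0\,Z$. Its projection on the link scores $\partial_2\psi\,g(U,W)$ is $\partial_2\psi\,\partial_ur_0\,E(Z\mid U,W)$, and it is orthogonal to the scores for the covariate law. So $\dot\psi$ is the efficient score and $M_0=H_0$. ∎

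## E Appendix: the grid maximizer

**Proposition E.1** *Under A.1–A.5 and (3.3), there is a constant $K$ such that $|\widehat\theta-\theta_0|\le Kt$ with probability tending to one.*

**Proof.** For $D=\psi_{\theta_0}-\psi(\cdot;\theta,r)$, A.2(a) gives $PD\ge c|\theta-\theta_0|^2$. Apply the second bound of Lemma B.1 within folds, and Hölder's inequality across them:
$$E\exp\Big\{\frac nV\Big(\widehat S(\theta,h)-\mathbb P_n\psi_{\theta_0}+\frac c2|\theta-\theta_0|^2\Big)\Big\}\le1.\tag{E.1}$$
Consider the event that
$$\widehat S(\theta)-\mathbb P_n\psi_{\theta_0}<-\frac c4|\theta-\theta_0|^2\tag{E.2}$$
at every grid point with $|\theta-\theta_0|\ge t$. By Markov's inequality, its complement has probability at most
$$C|\mathcal H_n|\sum_{j\ge1}j^d\exp\{-cnt^2j^2/(4V)\}.$$
This tends to zero, since $nt^2/V\ge L^{-1}(t/a_n)^2\log(e|\mathcal H_n|)$.

At the grid point nearest to $\theta_0$, (3.4) and (3.5) give $\widehat S-\mathbb P_n\psi_{\theta_0}\ge-C_1t^2$ with probability tending to one, for a constant $C_1$. Comparison with (E.2) proves the claim with $K=\max(1,2\sqrt{C_1/c})$. ∎
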